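\documentclass[journal,onecolumn,draftclsnofoot,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\X}{\mathbf{X}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Adn}{\mathbf{A}_{n,d}}
\newcommand{\opt}{\pi^{\star}_{\mathbf{X}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}

\title{Asymptotically Exact Limits of Hypergraph Edge Partitioning in Block and Kernel Models without a Probability Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hypergraph edge partitioning distributes the hyperedges of an $n$-vertex hypergraph among $N$ groups so that no group touches many vertices. Maheri, Namboodiri and Elia showed that the optimal vertex footprint has order $n/N^{1/d}$ when $d$-element hyperedges are sampled independently and \emph{every} one of them has probability above a common floor. The floor excludes block models with a zero block and geometric models with a cutoff. We remove it and determine the leading constant. Fix $d$ and an almost everywhere continuous kernel whose support $E$ has the same positive measure $\beta$ as its closure. If $N\to\infty$ and the expected number of hyperedges grows faster than $nN^{1-1/d}\log N$, then with high probability the optimal footprint is
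\[
\opt=(1+o(1))\,n\left(\frac{\kappa(E)}{N}\right)^{1/d},
\]
where $\kappa(E)$ is the value of a completely positive covering program. We show that $\beta\le\kappa\le\min\{1,\beta d^d/d!\}$ and that both bounds are attained for every $\beta$. Thus the constant $d/(d!)^{1/d}$ of the Interweaved-Cliques design, which is suboptimal under a floor, is the exact worst-case constant without one. For block models of graphs in the same regime, placement that ignores the model is asymptotically optimal exactly when no connected component of forbidden community pairs holds more than half of the vertices. The formula also covers geometric graphs of small radius on the $D$-dimensional torus, given enough groups and edges. There, as $D$ grows, $\kappa/\beta$ tends to exactly $5/4$ in the maximum norm, while it equals $1+(1+o(1))/D$ in the Euclidean norm.
\end{abstract}

\section{Introduction}

Many distributed computations consist of tasks that each read a few data items. Examples include graph analytics~\cite{PowerGraph}, joins in MapReduce~\cite{Afrati}, and the evaluation of forces between nearby particles~\cite{Snir,Shaw}. A machine must hold every item that its tasks read. With items as vertices and tasks as hyperedges, allocating the tasks becomes a hypergraph edge partitioning problem.

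\paragraph{Formalization}
Let $\X$ be a family of $d$-element subsets of $[n]$, to be divided into $N$ groups. The footprint of a group is the number of vertices that occur in its hyperedges. We study $\opt$, the minimum over all partitions of the largest footprint.

\paragraph{The IC design and the probability floor}
Maheri, Namboodiri and Elia~\cite{MNE} let each hyperedge $\e$ appear independently with its own probability $\varphi_{\e}$. They assume that all these probabilities exceed a floor, which in the sharpest form of their converse has order $nN^{1-1/d}\log N/\binom nd$ for fixed $d$. They then prove that $\opt\ge n/(4N)^{1/d}$ with high probability. Their Interweaved-Cliques (IC) design~\cite{IC,MNE} matches this up to a constant. Under divisibility conditions, its footprint is at most $\alpha_d\,n/N^{1/d}$, where
\[
\alpha_d\triangleq\frac{d}{(d!)^{1/d}}.
\]
The design is blind, in that its vertex placement depends only on $(n,d,N)$.

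Block, degree-corrected, mixed-membership and geometric models are among the motivating examples of~\cite{MNE}. However, the floor admits them only when no hyperedge is impossible. The assumption cannot simply be deleted, since a disjoint union of many communities has a much smaller footprint. This leaves open what the limit is without the floor, and how much of the floor is needed for blind placement to remain optimal.

\paragraph{Going beyond the floor}
We answer these questions for fixed $d$ and large $N$, when the support of the model is well approximated by blocks and enough hyperedges are sampled. The precise conditions are in Section~\ref{sec:model}.
\begin{itemize}
\item The optimal footprint is asymptotic to $n(\kappa/N)^{1/d}$, where $\kappa$ depends only on the support. The error is uniform in the number of communities and in the measure $\beta$ of the support (Theorem~\ref{thm:main}).
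\item In the limit, the optimum exceeds the volume bound $n(\beta/N)^{1/d}$ by a factor between $1$ and $\alpha_d$, and both values occur. A floor on a fraction $d!/d^d$ of the hyperedges can already force the full footprint $n/N^{1/d}$, and no kernel in our class with a smaller support does so (Theorem~\ref{thm:range}).
\item For block models with $d=2$, a connectivity test decides whether blind placement is asymptotically optimal (Theorem~\ref{thm:half}).
\item For geometric graphs of small radius in the maximum norm, the factor over the volume bound lies between $1.103$ and $\sqrt5/2\approx1.118$ in every dimension, and it tends to $\sqrt5/2$ as the dimension grows. In the Euclidean norm it tends to $1$ (Theorem~\ref{thm:geo}).
\end{itemize}
Unlike the bounds of~\cite{MNE}, ours are asymptotic and do not allow $d$ to grow.

\paragraph{Positioning this work}
Counting the tasks that fit on one machine is a standard converse~\cite{Afrati,IC}. Our converse adds weights to the union bound of~\cite{MNE}. The weights are constrained by a Lagrangian, in the sense of Motzkin and Straus~\cite{MS}.

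For the complete hypergraph, the leading constant $1$ follows from classical covering designs~\cite{Rodl,GKP}. For graphs, Yakunin \emph{et al.}~\cite{YKSM} determine the worst-case replication factor asymptotically and show that pseudorandom graphs attain it. The factor $\sqrt2$ between complete and bipartite patterns also appears in communication bounds for symmetric matrix kernels~\cite{BELV}. Our achievability rounds a fractional cover with Kahn's form of the R\"odl nibble~\cite{Kahn}, in the spirit of Haxell and R\"odl~\cite{HR}.

For interactions with a cutoff, the order $n\sqrt{\beta/N}$ is due to Snir~\cite{Snir} and Shaw~\cite{Shaw}, and constants are studied through volume bounds in~\cite{BDS}. Our cosine weight comes from the work of R\'edei and R\'enyi~\cite{RR} and Leech~\cite{Leech} on difference bases. The value $5/4$ has a discrete counterpart: perfect difference families exist with blocks of size five~\cite{Mathon} but not six~\cite{BKT}. To our knowledge, the limit for general supports, the criterion for blind placement, and the geometric footprint constants are new.

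\section{Problem Definition and Setup}

\subsection{Hypergraph Model and Objective}
Fix $d\ge2$, and let $\Adn$ be the family of all $d$-subsets of $[n]$. For $\X\subseteq\Adn$, define
\[
\opt\triangleq\min_{\X=\mathbf\Phi_1\sqcup\dots\sqcup\mathbf\Phi_N}\ \max_{b\in[N]}\Bigl|\bigcup_{\e\in\mathbf\Phi_b}\e\Bigr|.
\]
As in~\cite{MNE}, this minimum carries no load-balance constraint. A \emph{placement} is a list of $N$ vertex sets, and it \emph{serves} $\X$ if each hyperedge lies in one of them. Thus $\opt$ is the least size of the largest set in a placement that serves $\X$. A placement is \emph{blind} if it serves all of $\Adn$. Logarithms are natural.

\subsection{The Cover Cost}
Let $(\Omega,\mu)$ be a probability space of latent positions. Let $E\subseteq\Omega^d$ be measurable and symmetric under permutations of the coordinates. Its volume is $\beta(E)\triangleq\mu^d(E)$, and its \emph{cover cost} is
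\begin{equation}\label{eq:kappa}
\kappa(E)\triangleq\inf\Bigl\{\sum_a\Bigl(\int f_a\,d\mu\Bigr)^{d}\ :\ \sum_a f_a(z_1)\cdots f_a(z_d)\ge1\ \text{for almost all }z\in E\Bigr\},
\end{equation}
where $(f_a)$ ranges over finite families of bounded nonnegative measurable functions. In other words, $\kappa(E)$ is the least mass of a completely positive kernel $\sum_af_a^{\otimes d}$ that dominates the indicator of $E$. Directly from the definition, $\kappa$ is monotone and subadditive, and $\beta(E)\le\kappa(E)\le1$.

A \emph{certificate} for $E$ is a bounded symmetric measurable function $w\ge0$ that vanishes outside $E$ and satisfies $\int wf^{\otimes d}\,d\mu^d\le(\int f\,d\mu)^d$ for every bounded $f\ge0$. Integrating the constraint in~\eqref{eq:kappa} against $w$ gives
\begin{equation}\label{eq:weak}
\kappa(E)\ge\int w\,d\mu^d.
\end{equation}

Suppose that $\Omega$ is partitioned into \emph{cells} $\Omega_1,\dots,\Omega_K$ of positive measures $\mu_1,\dots,\mu_K$. A \emph{block set} is a union of products $\Omega_{\tau_1}\times\dots\times\Omega_{\tau_d}$ over a symmetric set $\T\subseteq[K]^d$ of \emph{types}. For $x\in\mathbb R^K$ we write $x^\tau=x_{\tau_1}\cdots x_{\tau_d}$, and likewise $\mu^\tau=\mu_{\tau_1}\cdots\mu_{\tau_d}$.

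\subsection{Statistical Model}\label{sec:model}
Each vertex has a position in $\Omega$. Given the positions, each $\e\in\Adn$ belongs to $\X$ independently with probability $\varphi_\e$. We say that $\e$ lies in a symmetric subset of $\Omega^d$ if the tuple of its positions does. For a set $E$ with $\beta(E)>0$, put
\begin{equation}\label{eq:t}
t\triangleq n\left(\frac{\kappa(E)}{N}\right)^{1/d}.
\end{equation}
For $0<\delta<1$, we call the model \emph{$\delta$-regular for $(E,N)$} if there are cells, block sets $E^-\subseteq E\subseteq E^+$, and a number $p\in(0,1]$ with the following properties.
\begin{itemize}
\item[(R1)] $\beta(E^+\setminus E^-)\le\delta\beta(E)$.
\item[(R2)] $\varphi_\e\ge p$ if $\e$ lies in $E^-$, and $\varphi_\e=0$ if $\e$ does not lie in $E^+$.
\item[(R3)] The number $n_i$ of vertices in cell $i$ satisfies $|n_i-n\mu_i|\le\delta n\mu_i$ and $n_i\ge t/\delta$.
\item[(R4)] $p\,t^{d-1}\ge\delta^{-1}\log(en/t)$.
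\end{itemize}
Conditions (R3) and (R4) imply
\begin{equation}\label{eq:tlarge}
\delta^{-1/(d-1)}\le t\le\delta n.
\end{equation}

\paragraph{Model generality}
Taking one cell and $E=\Omega^d$ gives the model of~\cite{MNE} for large $N$, with a floor of the same order. A stochastic block model with arbitrary zero blocks has $E^-=E=E^+$. The gap between $E^-$ and $E^+$ accommodates curved boundaries, as well as probabilities that decay to zero. The number of cells is unrestricted.

\subsection{Paper Organization}
Section~\ref{sec:main} states the results and gives examples. Section~\ref{sec:scheme} constructs the placement, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:main} contains the remaining general proofs, and Appendix~\ref{app:geo} treats the geometric models.

\section{Main Results}\label{sec:main}

We first identify the weights that the converse will use.

\begin{lemma}[Duality]\label{lem:dual}
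Let $E$ be a block set with type set $\T$. The functions in~\eqref{eq:kappa} may be taken constant on cells, and
\[
\kappa(E)=\max_w\sum_{\tau}w_\tau\mu^\tau.
\]
The maximum is over symmetric arrays $w\ge0$ that vanish outside $\T$ and satisfy
\begin{equation}\label{eq:lag}
\sum_\tau w_\tau x^\tau\le1\quad\text{for every probability vector }x\in\mathbb R^K.
\end{equation}
All entries of such an array are at most $\alpha_d^d$. In particular, $\kappa(E)\le\alpha_d^d\beta(E)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

Apply the last assertion to the block set $E^+\setminus E^-$. By (R1) and subadditivity, $\kappa(E^+)\le\kappa(E^-)+\alpha_d^d\delta\kappa(E)$. Hence
\begin{equation}\label{eq:sandwich}
(1-\alpha_d^d\delta)\kappa(E)\le\kappa(E^-)\le\kappa(E^+)\le(1+\alpha_d^d\delta)\kappa(E).
\end{equation}

\begin{lemma}[Converse bound]\label{lem:conv}
Let $0<\varepsilon<1$, and let $\delta$ be sufficiently small in terms of $d$ and $\varepsilon$. In every $\delta$-regular model, $\opt>(1-\varepsilon)t$ with probability at least $1-2e^{-t}$.
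\end{lemma}
\begin{proof}
See Appendix~\ref{app:conv}. We weight the hyperedges by an optimal array for $E^-$, and show that no set of $(1-\varepsilon)t$ vertices carries a $1/N$ share of the total weight.
\end{proof}

\begin{theorem}[Optimal footprint without a floor]\label{thm:main}
For every $d\ge2$ and $0<\varepsilon<1$ there is $\delta=\delta(d,\varepsilon)>0$ such that, in every model that is $\delta$-regular for $(E,N)$,
\[
(1-\varepsilon)\,n\left(\frac{\kappa(E)}{N}\right)^{1/d}\le\opt\le(1+\varepsilon)\,n\left(\frac{\kappa(E)}{N}\right)^{1/d}
\]
with probability at least $1-2e^{-t}$. The upper bound is achieved by a single placement that serves every hyperedge lying in $E^+$.
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:conv} with Lemma~\ref{lem:ach} in Section~\ref{sec:scheme}.
\end{proof}

We next specialize to a fixed kernel. Let $\Omega$ be a compact metric space with a Borel probability measure $\mu$. Call a symmetric Borel function $W:\Omega^d\to[0,1]$ \emph{admissible} if it is continuous at almost every point and its support $E=\{W>0\}$ has the same positive measure as the closure of $E$. Every nonzero kernel on a finite set of communities is admissible.

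\begin{corollary}[Kernel models]\label{cor:kernel}
Fix $d$ and an admissible kernel $W$. Draw positions $z_1,\dots,z_n$ independently from $\mu$, and let $\varphi_{\{v_1,\dots,v_d\}}=p_nW(z_{v_1},\dots,z_{v_d})$ with $0<p_n\le1$. If
\[
N\to\infty\qquad\text{and}\qquad\frac{p_nn^d}{nN^{1-1/d}\log N}\to\infty,
\]
then $\opt N^{1/d}/n\to\kappa(E)^{1/d}$ in probability.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:kernel}.
\end{proof}

\subsection{Tight Bounds on the Constant}

\begin{theorem}[Range of the cover cost]\label{thm:range}
If $E$ is the support of an admissible kernel and $\beta=\beta(E)$, then
\[
\beta\le\kappa(E)\le\min\{1,\alpha_d^d\beta\}.
\]
For every $\beta\in(0,1]$, each of the two bounds is attained by a block set.
\end{theorem}
\begin{proof}
Appendix~\ref{app:kernel} gives block sets $E^+\supseteq E$ whose volumes tend to $\beta$. Thus Lemma~\ref{lem:dual} yields $\kappa(E)\le\alpha_d^d\beta$. The other inequalities were noted after~\eqref{eq:kappa}.

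For the examples take $\Omega=[0,1]$. If $E=U^d$, the single function $f=\mathbf 1_U$ shows that $\kappa=\beta$. Now let $U_1,\dots,U_d$ be disjoint intervals of common length $u\le1/d$, and let $E$ consist of the tuples with one coordinate in each interval. Then $\beta=d!\,u^d$. By the arithmetic--geometric mean inequality,
\[
\int_Ef^{\otimes d}=d!\prod_{i=1}^d\int_{U_i}f\le\frac{d!}{d^d}\Bigl(\int f\Bigr)^d.
\]
So $\alpha_d^d\mathbf 1_E$ is a certificate, and $\kappa=\alpha_d^d\beta$. This covers $\beta\le d!/d^d$. For larger $\beta$, take $u=1/d$ and add the set $[0,v]^d$. The cover cost remains $1$, while the volume increases continuously to $1$ as $v$ increases to $1$.
\end{proof}

\subsection{Optimality of Blind Placement}

A blind placement with sets of size at most $m$ satisfies $N\binom md\ge\binom nd$, and hence $m\ge n/N^{1/d}$. In the regime of Corollary~\ref{cor:kernel}, this is asymptotically attained, by Theorem~\ref{thm:main} with $E=\Omega^d$ and $p=1$. The best blind placement therefore loses a factor of $(1+o(1))\kappa(E)^{-1/d}$, and it is asymptotically optimal exactly when $\kappa(E)=1$.

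By Theorem~\ref{thm:range}, the smallest volume of an admissible support with $\kappa(E)=1$ is $d!/d^d$. For block models of graphs we can describe all such supports. Define the \emph{conflict graph} on $[K]$ by joining $i$ and $j$ whenever $(i,j)\notin\T$, with loops allowed. Call a connected component \emph{active} if it contains an edge or a loop.

\begin{theorem}[Criterion for graphs]\label{thm:half}
Let $d=2$ and let $E$ be a block set. Then $\kappa(E)=1$ if and only if every active component $C$ of the conflict graph satisfies $\sum_{i\in C}\mu_i\le1/2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:half}.
\end{proof}

\subsection{Geometric Models}

Let $d=2$, and let $\Omega=\mathbb R^D/\mathbb Z^D$ carry the uniform measure. For the maximum norm or the Euclidean norm, put
\[
E_r\triangleq\{(x,y):\|x-y\|\le r\},\qquad\beta=\beta(E_r),\qquad\gamma\triangleq\kappa(E_r)/\beta.
\]

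\begin{theorem}[Geometric constants]\label{thm:geo}
Let $0<r\le1/100$.
\begin{itemize}
\item[(a)] In the maximum norm, for every $D\ge1$,
\[
\max\Bigl\{1.217,\ \frac54\bigl(1-e^{-D/7000}\bigr)\Bigr\}\le\gamma\le\frac54.
\]
\item[(b)] In the Euclidean norm, for every $D\ge2$,
\[
1+\frac1D-\frac{4+16\log^2D}{D^2}\le\gamma\le1+\frac1D.
\]
\item[(c)] Fix $D$ and the norm. Place $n$ vertices independently and uniformly, and join each pair within distance $r$ independently with probability $p$. Here $r$, $p$ and $N$ may depend on $n$. Put $t_0=n\sqrt{\beta/N}$. If $N\beta\to\infty$ and $pt_0/\log(n/t_0)\to\infty$, then $\opt/(\sqrt\gamma\,t_0)\to1$ in probability.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:geo}. The value $5/4$ arises because five real random variables can have all their pairwise differences uniform on $[-1,1]$, while six cannot.
\end{proof}

\subsection{Examples and Remarks}

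\begin{example}[Core and periphery]
Suppose that a hyperedge is allowed exactly when it meets a core of measure $c$. Then
\[
\kappa=\begin{cases}
dc\left(\dfrac{1-c}{1-1/d}\right)^{d-1},&0<c<1/d,\\[6pt]
1,&c\ge1/d.
\end{cases}
\]
For $c\ge1/d$, the support contains the balanced $d$-partite set from the proof of Theorem~\ref{thm:range}. For $c<1/d$, let $\kappa_0$ be the displayed value. The function equal to $(1-1/d)^{1-d}$ on tuples with exactly one core coordinate, and zero elsewhere, is a certificate of integral $\kappa_0$. Conversely, let $f$ equal $\kappa_0^{1/d}/(dc)$ on the core and $\kappa_0^{1/d}(1-1/d)/(1-c)$ off it. This single function is feasible in~\eqref{eq:kappa} and has cost $\kappa_0$. Blind placement thus becomes asymptotically optimal exactly when the core reaches a $1/d$ share of the vertices.
\end{example}

\begin{example}[One zero block]
Take $d=2$ and $K$ equal communities, and forbid only the edges between two given communities. By Theorem~\ref{thm:half}, this lowers the leading constant when $K\le3$ and leaves it unchanged when $K\ge4$.
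\end{example}

\begin{example}[Particles in three dimensions]
Take $p=1$ in Theorem~\ref{thm:geo}(c), so that there are about $\beta n^2/2$ edges. A bipartite group on $m$ vertices holds at most $m^2/4$ edges. Hence every scheme with bipartite groups needs a footprint of at least $(\sqrt2-o(1))t_0$. For a Euclidean cutoff with $D=3$, the optimum is at most $(\sqrt{4/3}+o(1))t_0$, which is smaller by more than $18\%$.
\end{example}

\begin{remark}[Non-uniform hypergraphs]
Corollary~\ref{cor:kernel} remains true after adding arbitrary hyperedges of size less than $d$. Split $[n]$ into $O(N^{1/d})$ sets of size at most $t/d$. The unions of $d-1$ of these sets serve all the smaller hyperedges and use only $o(N)$ groups. The remaining $(1-o(1))N$ groups serve the hyperedges of size $d$.
\end{remark}

\begin{remark}[On regularity]
Some regularity of the support is necessary. Fix a typical sparse sample from the model of~\cite{MNE}, and use its indicator as the vector $(\varphi_\e)$. This support has vanishing density, but its footprint still has order $n/N^{1/d}$.
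\end{remark}

\section{Achievable Scheme: Rounding a Completely Positive Cover}\label{sec:scheme}

The IC design cuts the vertex set into small families and gives each group $d$ of them. Discarding its groups of forbidden type leads to the value $\alpha_dn(\beta/N)^{1/d}$. We instead give each group a large constant number of smaller sets, drawn in the proportions prescribed by~\eqref{eq:kappa}.

\begin{lemma}[Achievability]\label{lem:ach}
Let $0<\varepsilon<1$, and let $\delta$ be sufficiently small in terms of $d$ and $\varepsilon$. In every $\delta$-regular model, there are $N$ vertex sets of size at most $(1+\varepsilon)t$ that serve all hyperedges lying in $E^+$.
\end{lemma}

The proof occupies this section and uses the following published result.

\begin{lemma}[Fractional Frankl--R\"odl--Pippenger theorem; see Kahn~\cite{Kahn}]\label{lem:kahn}
For every integer $k$ and every $\eta>0$ there is $\zeta>0$ with the following property. Let $\mathcal C$ be a family of subsets, each of size at most $k$, of a finite set $\mathcal U$. Suppose that weights $y(C)\ge0$, $C\in\mathcal C$, satisfy
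\[
\sum_{C\ni T}y(C)\ge1\quad\text{for all }T\in\mathcal U,\qquad
\sum_{C\ni T,T'}y(C)\le\zeta\quad\text{for all distinct }T,T'\in\mathcal U.
\]
Then $\mathcal U$ is covered by at most $(1+\eta)\sum_Cy(C)$ members of $\mathcal C$.
\end{lemma}

Write $(s)_d=s(s-1)\cdots(s-d+1)$. Put $\eta=\varepsilon/8$, and choose $s>d$ with $s^d/(s)_d\le1+\eta$. Let $\zeta$ be given by Lemma~\ref{lem:kahn} for $k=\binom sd$. We choose $\delta$ last, in terms of these constants only.

\subsection{Packets and Targets}
Put $h=\lfloor(1+\varepsilon)t/s\rfloor$. By~\eqref{eq:tlarge}, we have $1\le h\le t$ for small $\delta$. Split the vertices of cell $i$ into $m_i=\lceil n_i/h\rceil$ \emph{packets} of size at most $h$. By (R3),
\begin{equation}\label{eq:mi}
\frac1\delta\le m_i\le(1+\delta)^2\,\frac{n\mu_i}{h}.
\end{equation}
A \emph{target} is a set of $d$ distinct packets whose cells form a type of $E^+$. Let $\mathcal U$ be the set of targets.

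Every hyperedge lying in $E^+$ is contained in the union of some target. Indeed, if several of its vertices share a packet, we add other packets from the same cell, which is possible because $m_i\ge d$. It therefore suffices to find at most $N$ sets of at most $s$ packets such that every target is a subset of one of them.

\subsection{A Fractional Cover}
By Lemma~\ref{lem:dual}, there are nonzero functions $f_a$, constant on cells, that are feasible for $E^+$ and have cost at most $(1+\eta)\kappa(E^+)$. Regard them as functions of packets, and define
\[
Z_a=\sum_Pf_a(P),\qquad F(T)=\sum_a\prod_{P\in T}f_a(P).
\]
Feasibility gives $F(T)\ge1$ for every target $T$. Since $f_a$ is constant on the packets of a cell, \eqref{eq:mi} gives $f_a(P)/Z_a\le\delta$.

For each $a$, form a random set $C_a$ of targets in two steps. First draw $s$ packets independently, with probabilities $f_a(P)/Z_a$. Then take each target $T$ whose packets were all drawn, and keep it independently with probability $1/F(T)$. Note that $|C_a|\le\binom sd$.

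By considering the event that each packet of $T$ is drawn exactly once, we get
\begin{equation}\label{eq:one}
\Pr(T\in C_a)\ge(1-ds\delta)\,\frac{(s)_d}{Z_a^d}\,\frac{\prod_{P\in T}f_a(P)}{F(T)}.
\end{equation}
A target $T'\ne T$ contains a packet outside $T$. A union bound over the draws in which this packet and those of $T$ appear gives
\begin{equation}\label{eq:two}
\Pr(T,T'\in C_a)\le s\delta\,\frac{(s)_d}{Z_a^d}\,\frac{\prod_{P\in T}f_a(P)}{F(T)}.
\end{equation}
Let $\mathcal C$ consist of all possible values of the sets $C_a$, and put
\[
y(C)=\frac1{1-ds\delta}\sum_a\frac{Z_a^d}{(s)_d}\Pr(C_a=C).
\]
By~\eqref{eq:one}, every target receives weight at least $1$. By~\eqref{eq:two}, every pair of targets receives weight at most $s\delta/(1-ds\delta)$, which is at most $\zeta$ for small $\delta$.

\subsection{Rounding to $N$ Groups}
By~\eqref{eq:mi}, $Z_a\le(1+\delta)^2(n/h)\int f_a\,d\mu$. Lemma~\ref{lem:kahn}, together with~\eqref{eq:sandwich} and $\kappa(E)n^d=Nt^d$, therefore covers the targets by at most
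\[
\frac{1+\eta}{1-ds\delta}\sum_a\frac{Z_a^d}{(s)_d}
\le(1+\eta)^3\,\frac{(1+\delta)^{2d}(1+\alpha_d^d\delta)}{1-ds\delta}\Bigl(\frac{t}{sh}\Bigr)^dN
\]
members of $\mathcal C$. We have $sh\ge(1+\varepsilon)t-s$. By~\eqref{eq:tlarge}, the coefficient of $N$ thus tends to $(1+\eta)^3/(1+\varepsilon)^d<1$ as $\delta\to0$, uniformly over the models. For small $\delta$, at most $N$ members are used. Each comes from a set of at most $s$ packets, whose union has at most $sh\le(1+\varepsilon)t$ vertices. This proves Lemma~\ref{lem:ach}.\hfill$\square$

\subsection{Partition Refinement for $\X$}
Assign each hyperedge of $\X$ to the first set of the placement that contains it. The placement uses the support and the cell of each vertex. It uses neither the positive values of $\varphi_\e$ nor the sampled hyperedges.

\section{Conclusions}\label{sec:concl}
For admissible kernels with many groups and enough hyperedges, the leading term of the optimal footprint depends only on the support, through its cover cost. The floor of~\cite{MNE} is one way to force $\kappa=1$, and a floor on a fraction $d!/d^d$ of the hyperedges can already do so. Relative to the volume bound, the IC constant $\alpha_d$ is the best constant valid for all these kernels.

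We have not evaluated the geometric constants in any fixed dimension. For example, on the circle we know only that $1.217\le\gamma\le1.25$. We also leave open an analogue of Theorem~\ref{thm:half} for $d\ge3$.

\appendices
\section{Main Proofs}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
We may assume that $\T$ is nonempty. Replace each $f_a$ by its averages on the cells. This preserves the cost. It also preserves feasibility, as is seen by averaging the constraint over each product of cells.

An array satisfying the conditions of the lemma defines a certificate: apply~\eqref{eq:lag} to $x_i=\int_{\Omega_i}f/\int f$. By~\eqref{eq:weak}, its value is at most $\kappa(E)$.

To bound its entries, fix a type $\tau$ in which $i$ occurs $k_i$ times, and take $x_i=k_i/d$. Keeping only the permutations of $\tau$ in~\eqref{eq:lag}, we obtain
\[
1\ge w_\tau\,\frac{d!}{d^d}\prod_{i:\,k_i>0}\frac{k_i^{k_i}}{k_i!}\ge w_\tau\,\frac{d!}{d^d}.
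\]
Hence $w_\tau\le\alpha_d^d$. The feasible arrays thus form a compact set, and the maximum is attained.

It remains to show that the maximum exceeds every $c$ with $0<c<\kappa(E)$. Let $Q\subseteq\mathbb R^\T$ be the convex hull of the vectors $(x^\tau)_{\tau\in\T}$, where $x$ ranges over probability vectors. The set $Q$ is compact, so $Q-\mathbb R_{\ge0}^\T$ is closed and convex.

This set does not contain $(\mu^\tau/c)_{\tau\in\T}$. Otherwise, some convex combination would satisfy $c\sum_a\lambda_ax_a^\tau\ge\mu^\tau$ for all $\tau\in\T$. The functions equal to $(c\lambda_a)^{1/d}x_{a,i}/\mu_i$ on $\Omega_i$ would then be feasible, with cost $c$.

A strictly separating hyperplane therefore gives a nonzero vector $w$, necessarily nonnegative, such that
\[
\frac1c\sum_{\tau\in\T} w_\tau\mu^\tau>\max_x\sum_{\tau\in\T} w_\tau x^\tau>0.
\]
Scale $w$ so that the maximum is $1$, and symmetrize it. The resulting array is feasible and has value greater than $c$.\hfill$\square$

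\subsection{Proof of Lemma~\ref{lem:conv}}\label{app:conv}
Put $A=\alpha_d^d$, $\eta=\varepsilon/4$ and $M=pt^d/d!$. Deleting hyperedges cannot increase $\opt$. By independent thinning and (R2), we may therefore assume that hyperedges lying in $E^-$ have probability exactly $p$, and that all others have probability zero.

Let $w$ be an optimal array for $E^-$, and give each hyperedge the weight of its type. For $S\subseteq[n]$, let $Y_S$ be the total weight of the hyperedges of $\X$ inside $S$. This is a sum of independent variables with values in $[0,A]$. Applying~\eqref{eq:lag} to the proportions of $S$ in the cells gives
\begin{equation}\label{eq:meanS}
\Ex Y_S\le p|S|^d/d!.
\end{equation}
At least $\prod_j(n_{\tau_j}-d)$ ordered tuples of distinct vertices have type $\tau$, and $n_i\ge1/\delta$. Hence (R3) and~\eqref{eq:sandwich} give, for small $\delta$,
\[
\Ex Y_{[n]}\ge\frac p{d!}(1-\delta)^d(1-d\delta)^d\,n^d\kappa(E^-)\ge(1-\eta)NM.
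\]
The Chernoff bound for the lower tail now yields
\begin{equation}\label{eq:total}
\Pr\bigl(Y_{[n]}\le(1-2\eta)NM\bigr)\le\exp\Bigl(-\frac{\eta^2\,\Ex Y_{[n]}}{2A}\Bigr)\le\exp\Bigl(-\frac{\eta^2M}{3A}\Bigr).
\end{equation}

Let $t'=\lfloor(1-\varepsilon)t\rfloor$. If $|S|=t'$, then~\eqref{eq:meanS} gives $\Ex Y_S\le(1-4\eta)M$, and so the variance of $Y_S$ is at most $AM$. By Bernstein's inequality,
\begin{equation}\label{eq:single}
\Pr\bigl(Y_S\ge(1-2\eta)M\bigr)\le\exp\Bigl(-\frac{(2\eta M)^2}{2(AM+2A\eta M/3)}\Bigr)\le\exp\Bigl(-\frac{\eta^2M}{A}\Bigr).
\end{equation}
There are at most $(en/t)^t$ such sets $S$. If $\delta\le\eta^2/(3d^d)$, then (R4) gives
\[
\frac{\eta^2M}{A}=\frac{\eta^2pt^d}{d^d}\ge3t\log\frac{en}t.
\]
Thus, with probability at least $1-2(en/t)^{-t}\ge1-2e^{-t}$, none of the events in~\eqref{eq:total} and~\eqref{eq:single} occurs. In that case, any $N$ sets of size at most $t'$ together carry weight less than $(1-2\eta)NM<Y_{[n]}$. They cannot serve $\X$, and so $\opt\ge t'+1>(1-\varepsilon)t$.\hfill$\square$

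\subsection{Proof of Corollary~\ref{cor:kernel}}\label{app:kernel}
Partition $\Omega$ into finitely many Borel cells of diameter at most $\eta$. Delete the cells of measure zero. They almost surely contain no vertex, and they affect neither $\beta$ nor $\kappa$. Let $E^+$ be the union of the products of cells that meet $E$, and let $E^-$ be the union of those on which $\inf W>0$.

The set $E^+$ lies within distance $\eta$ of $E$ in the maximum product metric. Since $E$ and its closure have equal measure, $\beta(E^+)\to\beta(E)$ as $\eta\to0$. Almost every point of $E$ is a continuity point of $W$, and so has a neighborhood on which $\inf W>0$. Hence $\beta(E^-)\to\beta(E)$ as well.

Given $\delta$, fix $\eta$ so that (R1) holds. Then (R2) holds with $p=cp_n$ for a constant $c>0$. The cells are now fixed and $t=o(n)$, so the law of large numbers gives (R3) with probability tending to one. Finally, $pt^{d-1}$ has order $p_nn^{d-1}/N^{1-1/d}$, while $\log(en/t)=O(\log N)$. Thus (R4) holds eventually, and $t\to\infty$. Apply Theorem~\ref{thm:main} conditionally on the positions, for each fixed $\varepsilon$.\hfill$\square$

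\subsection{Proof of Theorem~\ref{thm:half}}\label{app:half}
Suppose that $\kappa(E)=1$. Let $w$ be an optimal array, and put $g_{ij}=1-w_{ij}$. By~\eqref{eq:lag}, $x^{\mathsf T}gx\ge0$ on the nonnegative orthant. Equality holds at the interior point $(\mu_1,\dots,\mu_K)$. This point is a local minimum, so $g$ is positive semidefinite.

Write $g_{ij}=\langle u_i,u_j\rangle$. Then $\sum_i\mu_iu_i=0$, and $\|u_i\|\le1$ because $w_{ii}\ge0$. If $(i,j)\notin\T$, then $\langle u_i,u_j\rangle=1$, which forces $u_i$ and $u_j$ to be the same unit vector. All cells of an active component therefore share one unit vector. If this component has measure $m$, the triangle inequality applied to $\sum_i\mu_iu_i=0$ gives $m\le1-m$.

Conversely, suppose that every active component has measure at most $1/2$. Let $m_0$ be the total measure of the remaining cells. List the measures of the active components, followed by two copies of $m_0/2$. These numbers sum to $1$ and none exceeds $1/2$. They are thus the side lengths of a closed, possibly degenerate, plane polygon.

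For a cell in an active component, let $u_i$ be the unit direction of the corresponding side. For every other cell, let $u_i$ be the average of the last two directions. Then $\sum_i\mu_iu_i=0$. The array $w_{ij}=1-\langle u_i,u_j\rangle$ is nonnegative and vanishes outside $\T$. For every probability vector $x$,
\[
x^{\mathsf T}wx=1-\Bigl\|\sum_ix_iu_i\Bigr\|^2\le1,
\]
with equality at $x=(\mu_1,\dots,\mu_K)$. Lemma~\ref{lem:dual} gives $\kappa(E)=1$.\hfill$\square$

\section{Additional Proofs: The Geometric Models}\label{app:geo}

\subsection{Two Bounds on the Cover Cost}

\begin{lemma}[Configurations]\label{lem:config}
Let $k\ge2$. Suppose that there are random points $Y_1,\dots,Y_k\in\mathbb R^D$ such that $Y_a-Y_b$ is uniform on the unit ball of the norm whenever $a\ne b$. Then $\gamma\le k/(k-1)$.
\end{lemma}
\begin{proof}
Let $r<r'<1/2$. A sufficiently fine grid gives a block set $E^+$ with $E_r\subseteq E^+\subseteq E_{r'}$. Let $w$ be an optimal array for $E^+$, viewed as a function on $\Omega^2$. Take $U$ uniform on the torus and independent of the $Y_a$, and put $Z_a=U+r'Y_a$. For $a\ne b$, the pair $(Z_a,Z_b)$ is uniform on $E_{r'}$, so
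\[
\Ex\,w(Z_a,Z_b)=\kappa(E^+)/\beta(E_{r'}).
\]
Applying~\eqref{eq:lag} to the proportions of $Z_1,\dots,Z_k$ in the cells gives $\sum_{a\ne b}w(Z_a,Z_b)\le k^2$. Taking expectations, we find that $\kappa(E_r)\le\kappa(E^+)\le\frac k{k-1}\beta(E_{r'})$. Let $r'\downarrow r$.
\end{proof}

\begin{lemma}[Cliques; cf.~\cite{MS}]\label{lem:clique}
Let $\omega\ge2$. Let $G\subseteq E_r$ be a symmetric, irreflexive, measurable relation with no $\omega+1$ pairwise related points. Then $\kappa(E_r)\ge\frac\omega{\omega-1}\beta(G)$.
\end{lemma}
\begin{proof}
Sample $m$ points independently from a probability density $f$. By Tur\'an's theorem, at most $(1-1/\omega)m^2/2$ of their pairs are related. Taking expectations and letting $m\to\infty$ gives $\int_Gf^{\otimes2}\le1-1/\omega$. Hence $\frac\omega{\omega-1}\mathbf 1_G$ is a certificate.
\end{proof}

Points of the torus at pairwise distance at most $r\le1/100$ can be lifted to $\mathbb R^D$ without changing their shortest difference vectors. To do so, lift one point and take the nearest lift of each of the others. We use this whenever we bound a clique.

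\subsection{Proof of Theorem~\ref{thm:geo}(a)}

\emph{Upper bound.} Among the $20$ ordered pairs of distinct positions in the list $(0,0,1,2,2)$, each of the differences $-2,-1,0,1,2$ occurs four times. Modulo $5$, this list is a translate of a Paley difference multiset~\cite{Buratti}, and here we use it over the integers. Let $\xi^{(1)},\xi^{(2)},\dots$ be independent uniformly random rearrangements of the list, and put
\[
Y_a=2\sum_{m\ge1}5^{-m}\xi^{(m)}_a,\qquad a\in[5].
\]
For $a\ne b$, the digits $\xi^{(m)}_a-\xi^{(m)}_b$ are independent and uniform on $\{-2,\dots,2\}$. Thus $Y_a-Y_b$ is uniform on $[-1,1]$. Using an independent copy in each coordinate gives five points whose differences are uniform on $[-1,1]^D$. By Lemma~\ref{lem:config}, $\gamma\le5/4$.

\emph{The bound $1.217$.} Choose $\lambda\in2\pi\mathbb Z$ with $|\lambda r-4.5|\le\pi r<0.032$, and put
\[
w(x,y)=\bigl(1-\cos\lambda(x_1-y_1)\bigr)\mathbf 1_{E_r}(x,y).
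\]
For $f\ge0$, dropping the indicator shows that
\[
\int wf^{\otimes2}\le\Bigl(\int f\Bigr)^2-\Bigl|\int e^{i\lambda x_1}f(x)\,dx\Bigr|^2.
\]
So $w$ is a certificate, and $\gamma\ge1-\sin(\lambda r)/(\lambda r)$. On $[4.468,4.532]$, the function $\sin u/u$ first decreases and then increases, and both endpoint values are below $-0.217$. Hence $\gamma\ge1.217$.

\emph{The bound that tends to $5/4$.} For $z\in\mathbb R^D$, put
\[
\psi(z)=\frac1D\sum_{j=1}^D\cos(4.5\,z_j/r).
\]
Let $G$ consist of the pairs in $E_r$ whose shortest difference vector $z$ satisfies $\psi(z)<-1/5$. Suppose that six points are pairwise related, and lift them to $y_1,\dots,y_6$. Then
\[
0\le\frac1D\sum_{j=1}^D\Bigl|\sum_{a=1}^6e^{4.5\,i\,y_{a,j}/r}\Bigr|^2=\sum_{a,b}\psi(y_a-y_b)<6-\frac{30}5=0,
\]
a contradiction. Lemma~\ref{lem:clique} therefore applies with $\omega=5$.

For $z$ uniform on $[-r,r]^D$, the quantity $\psi(z)$ is an average of $D$ independent variables in $[-1,1]$, each of mean $\sin(4.5)/4.5<-0.2172$. By Hoeffding's inequality,
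\[
\beta(G)/\beta\ge1-\exp\bigl(-0.0172^2D/2\bigr)\ge1-e^{-D/7000}.
\]
This gives the remaining bound.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:geo}(b)}

\emph{Upper bound.} Take a regular simplex with $D+1$ vertices, whose side length is random with density $Du^{D-1}$ on $[0,1]$. Apply an independent uniformly random orthogonal map. Each difference of two vertices is then uniform on the unit ball. By Lemma~\ref{lem:config}, $\gamma\le1+1/D$.

\emph{Lower bound.} Put $\eta=2(\log D)/D<1$, and let $G$ consist of the pairs at distance between $(1-\eta)r$ and $r$. Then
\[
\beta(G)/\beta=1-(1-\eta)^D\ge1-D^{-2}.
\]
Let $\omega\ge2$ be the largest size of a clique of $G$, which is finite by a packing argument. We bound it by the rank method for nearly equilateral sets; see, for example,~\cite{AP}.

Lift a largest clique to $y_1,\dots,y_\omega$, and put $B_{ab}=1-\|y_a-y_b\|^2/r^2$. Expanding the square shows that the symmetric matrix $B$ has rank at most $D+2$. Its diagonal entries equal $1$, and its other entries lie in $[0,2\eta]$. Applying the Cauchy--Schwarz inequality to its eigenvalues gives
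\[
\omega^2=(\operatorname{tr}B)^2\le(D+2)\operatorname{tr}(B^2)\le(D+2)(\omega+4\eta^2\omega^2).
\]
Thus $1/\omega\ge1/(D+2)-4\eta^2\ge1/D-2/D^2-4\eta^2$. By Lemma~\ref{lem:clique},
\[
\gamma\ge(1-D^{-2})\Bigl(1+\frac1\omega\Bigr)\ge1+\frac1\omega-\frac2{D^2}\ge1+\frac1D-\frac{4+16\log^2D}{D^2}.
\]
This completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:geo}(c)}
Here $t=\sqrt\gamma\,t_0$, and $1\le\gamma\le2$ by parts (a) and (b), since the two norms agree when $D=1$. The hypotheses imply that $N\to\infty$, that $t\to\infty$, and that (R4) eventually holds for every fixed $\delta$.

Divide the torus into $K=\lceil1/(\eta r)\rceil^D$ equal cubes, where $\eta>0$ is a small constant. Let $E^-$ be the union of the products of cubes contained in $E_r$, and let $E^+$ be the union of those that meet $E_r$. Then (R2) holds. Every pair in $E^+\setminus E^-$ has distance between $(1-2\sqrt D\eta)r$ and $(1+2\sqrt D\eta)r$. Hence (R1) holds once $\eta$ is small in terms of $D$ and $\delta$.

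For this fixed $\eta$ we have $K=\Theta(1/\beta)$. The expected number of vertices in a cube is therefore
\[
n/K=\Theta(n\beta)=\Theta\bigl(t_0\sqrt{N\beta}\bigr),
\]
which grows faster than $t$. Moreover, $\log K\le2\log(n/t_0)+O(1)=o(t_0)$. The Chernoff bound and a union bound over the cubes now give (R3) with probability tending to one. Theorem~\ref{thm:main}, applied conditionally on the positions, completes the proof.\hfill$\square$

\end{document}
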